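# THE PRICE OF EQUIVARIANCE IN FINITE-RANK OPERATOR LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Operator Network (DeepONet) predicts within the span of finitely many trunk functions, and an equivariant DeepONet requires this span to be invariant under a symmetry group. The constraint is known to preserve universality. In this work, we determine how much rank it costs. Suppose that an unconstrained model of rank $n$ approximates an equivariant operator. When error is measured in $L^p$, $2\le p<\infty$, an equivariant model of rank $O(n^{p/2})$ achieves nearly the same error for every compact group, and this exponent is optimal. In the uniform norm, the answer depends on the group. For translations of a torus and outputs of bandlimit $L$, rank $O(n\log^3L)$ suffices. This compares the trigonometric and Kolmogorov widths of arbitrary translation-invariant sets. For rotations of the sphere $\mathbb S^d$, the worst-case rank is
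$$\min\{L^d,\ L^{d-1}n^{2/(d+1)}\}$$
up to logarithmic factors, so equivariance can increase the rank exponentially. We also obtain the optimal equivariant convergence exponents on spherical Sobolev classes. For an elliptic equation on $\mathbb S^2$, the best uniform error at rank $m$ decays like $m^{-1}$ without equivariance, like $m^{-7/8}$ with it, and like $m^{-1/2}$ with the usual truncated harmonic trunk.

## 1 Introduction

The solution operator of a partial differential equation sends data to a field, and a surrogate must describe that field with finitely many numbers. A DeepONet (Chen & Chen, 1995; Lu et al., 2021) does so through the expansion
$$\widehat{\mathcal F}(u)(x)=\sum_{j=1}^n b_j(u)\tau_j(x).$$
However expressive the branch $b$ may be, the predictions lie in one $n$-dimensional space. The rank $n$ therefore limits the attainable accuracy (Lanthaler et al., 2022).

Anonymous (2026) construct DeepONets that commute exactly with a compact group and prove that they approximate every continuous equivariant operator on a compact invariant set. Their theorems give no bound on the rank. Their equivariant models are smaller than the baselines in three experiments and larger in a fourth, and they ask for a quantitative account of how symmetry affects finite-rank complexity.

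The usual argument that equivariance is harmless is to average a model over the group, which cannot increase its worst-case error. Averaging, however, replaces the trunk space by the span of all its translates, which is typically infinite-dimensional. The question is whether some *small* invariant space does as well as the original one.

For translations, this is a classical question. Ismagilov (1974) introduced trigonometric widths, in which the approximating space must be spanned by characters. They have since been compared with Kolmogorov widths for particular smoothness classes; see Makovoz (1984) and Dũng et al. (2018). For a single bounded function on the Boolean cube at constant accuracy, a related comparison follows from sampling Fourier coefficients (Bruck & Smolensky, 1992; see Chattopadhyay et al., 2020). On spheres, the unconstrained widths of Sobolev classes are known (Brown & Dai, 2005), following the ideas of Kashin (1977). We are not aware of an earlier uniform-norm comparison valid for all invariant sets, on either the circle or the sphere.

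Other measures of the cost of symmetry have also been studied. Barbieri et al. (2019) find optimal invariant subspaces for least-squares approximation, and Siegel et al. (2026) prove approximation rates for several equivariant architectures. Tahmasebi & Weber (2025) separate exact from approximate symmetry by the number of group elements used in averaging. None of these determines the rank needed to match an unconstrained model outside Hilbert norms.

**Contributions.** The results below apply to every continuous equivariant operator, linear or not.

1. For every compact group and $2\le p<\infty$, we show that the price of equivariance in $L^p$ is at most $n\mapsto O(n^{p/2})$, and that this order is attained.
2. For tori, we show that the price is a logarithmic factor for all $2\le p\le\infty$.
3. For spheres, we determine the price in the uniform norm up to logarithmic factors. It can be exponential, and its exponent comes from Fourier restriction theory.
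4. We find the optimal equivariant rates on spherical Sobolev classes, up to logarithmic factors. They lie strictly between the unconstrained rates and those of harmonic truncation.

Section 2 states the comparison theorems, and Section 3 applies them to a model problem. Section 4 discusses their scope. Appendix A collects background, and Appendix B contains the proofs.

## 2 The Rank of Equivariant Deep Operator Networks

### 2.1 The DeepONet Factorization and Invariant Widths

Let a compact group $G$ act continuously on a compact metric space $\Omega$, preserving a Borel probability measure $dx$. Let $W$ be a finite-dimensional orthogonal representation. Fields $y:\Omega\to W$ transform by
$$(gy)(x)=\rho_W(g)y(g^{-1}x).$$
The output space is $Y_p=L^p(\Omega;W)$ for $p<\infty$ and $Y_\infty=C(\Omega;W)$.

Let $K$ be a compact invariant subset of a Hilbert space carrying a continuous orthogonal representation, and let $\mathcal F:K\to Y_p$ be continuous and equivariant. Following Anonymous (2026), a DeepONet has the form
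$$\widehat{\mathcal F}(u)(x)=C\big(B(\mathcal Ou),\tau(x)\big).$$
Here $\mathcal O$ is a finite-dimensional linear observation, $B$ is a continuous branch with values in $V_B$, and $C$ is bilinear with $C(b,\tau(\cdot))\in Y_p$. We call $\dim V_B$ the *rank*. The DeepONet is *equivariant* if $\mathcal O$, $B$, $\tau$, and $C$ all commute with given representations on their domains and ranges.

For a compact invariant set $M\subset Y_p$ and a subspace $E$, write $\operatorname{dist}(M,E)=\sup_{y\in M}\inf_{e\in E}\|y-e\|_p$. The Kolmogorov width and the *invariant width* are
$$d_n(M)=\inf_{\dim E\le n}\operatorname{dist}(M,E),\qquad d_m^G(M)=\inf_{\substack{\dim E\le m\\ E\text{ invariant}}}\operatorname{dist}(M,E).$$

**Proposition 2.1 (Rank and width).** *Let $M=\mathcal F(K)$. The infimum of $\sup_{u\in K}\|\mathcal F(u)-\widehat{\mathcal F}(u)\|_p$ over DeepONets of rank at most $n$ is $d_n(M)$. Over equivariant DeepONets of rank at most $m$, it is $d_m^G(M)$.*

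Since $d_n\le d_n^G$, equivariance never lowers the required rank. We ask how large $m$ must be for $d_m^G$ to be comparable to $d_n$. Throughout, $n\ge1$.

### 2.2 Arbitrary Compact Groups

**Theorem 2.2 (The price in $L^p$).** *Let $2\le p<\infty$.*

1. *For every compact invariant $M\subset Y_p$ and $0<\delta<1$,*
$$d_m^G(M)\le\frac{1+\delta}{1-\delta}\,d_n(M)\qquad\text{whenever } m\ge\delta^{-p}n^{p/2}.$$
2. *For every $R\ge1$ there is $c=c(p,R)>0$ with the following property. For all large $n$, there are a finite group $G$ and an invariant set $M$ such that $d_m^G(M)>R\,d_n(M)$ for all $m\le cn^{p/2}$.*

Part 1 covers scalar fields, vector fields, and internal symmetries, and its constants do not depend on the group. Among these norms, $L^2$ is the only one in which the price is linear for all groups.

### 2.3 Translations and Rotations

Theorem 2.2 gives no information in the uniform norm, which is the norm of the original DeepONet approximation theorem. We now treat this norm for scalar fields on tori and spheres.

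Let $\Pi_L$ denote the fields of bandlimit $L\ge2$. On $\mathbb T^d$, these have frequencies in $[-L,L]^d$. On $\mathbb S^d$, they are sums of spherical harmonics of degree at most $L$. In both cases $\dim\Pi_L\asymp L^d$. The constants $c,C>0$ below depend only on $d$.

**Theorem 2.3 (The price of translation equivariance).** *Let $G=\Omega=\mathbb T^d$ and $2\le p\le\infty$. Every compact invariant $M\subset Y_p$ satisfies*
$$d_m^G(M)\le C\big(d_n(M)+\operatorname{dist}(M,\Pi_L)\big)\qquad\text{whenever } m\ge Cn\log^3L.$$

Suppose, for example, that $M$ is bounded in some Hölder space. Then $L$ can be taken to be a power of $n$, and $d_n(M)=O(n^{-a})$ implies $d_m^G(M)=O(m^{-a}\log^{3a}m)$. Thus, trigonometric and Kolmogorov widths have the same polynomial decay exponent for every such set.

Rotations behave differently. The following is our main result.

**Theorem 2.4 (The price of rotation equivariance).** *Let $d\ge2$, $G=\mathrm{SO}(d+1)$, $\Omega=\mathbb S^d$, and $p=\infty$.*

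1. *Every compact invariant $M\subset C(\mathbb S^d)$ satisfies*
$$d_m^G(M)\le C\big(d_n(M)+\operatorname{dist}(M,\Pi_L)\big)\quad\text{whenever } m\ge C\min\big\{L^d,\ L^{d-1}n^{\frac2{d+1}}\log^3L\big\}.$$
2. *For $M_L=\{f\in\Pi_L:\|f\|_2\le L^{-d/2}\}$ and $m\le cL^d$,*
$$d_n(M_L)\le C\sqrt{\frac{\log L}{n}},\qquad d_m^G(M_L)\ge c\Big(1+\frac m{L^{d-1}}\Big)^{-\frac{d+1}4}.$$

Part 2 shows that Part 1 is sharp up to logarithms. Indeed, fix $R\ge1$ and let $n\ge C_R\log L$. Then $d_m^G(M_L)\le R\,d_n(M_L)$ forces
$$m\ge c_R\min\big\{L^d,\ L^{d-1}(n/\log L)^{2/(d+1)}\big\}.$$
In particular, at a fixed small accuracy, $M_L$ admits an unconstrained trunk of rank $O(\log L)$, while every equivariant trunk has rank $\Omega(L^{d-1})$.

The proof of Part 1 has two stages. First, an arbitrary trunk determines a probability distribution on harmonic degrees, which controls what an invariant trunk can miss. Second, we sample degrees from this distribution and from uniform ones, and add a sparse grid of degrees. Sampling alone would give rank $L^{d-1}n\log^3L$. The grid and Sogge's eigenfunction estimate together reduce $n$ to $n^{2/(d+1)}$. The lower bound places a wave packet in a gap between retained degrees.

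## 3 Benchmark Problem

Let $P_\ell$ be the projection onto spherical harmonics of degree $\ell$. For $r>d/2$, consider the Sobolev ball
$$\mathcal W^r=\Big\{f:\sum_\ell(1+\ell)^{2r}\|P_\ell f\|_2^2\le1\Big\}\subset C(\mathbb S^d).$$

**Theorem 3.1 (Equivariant Sobolev rates).** *Let $d\ge2$, $r>d/2$, and*
$$a=\min\Big\{\frac{r-(d-1)/4}{d},\ \frac{r-d/2}{d-1}\Big\}.$$
*In the uniform norm, for $m\ge2$ and constants depending on $d$ and $r$,*
$$c\,m^{-a}\le d_m^G(\mathcal W^r)\le C\,m^{-a}(\log m)^C.$$

For a concrete operator, take the solution map $f\mapsto u$ of $u-\Delta_{\mathbb S^2}u=f$ on the set $\|f\|_2\le1$. This set is compact in $H^{-1/2}$, and the map is continuous from $H^{-1/2}$ to $C(\mathbb S^2)$. Its image lies between two multiples of $\mathcal W^2$.

Table 3.1: Exponents of the best uniform error $m^{-a}$ at rank $m$, up to logarithms.

| Trunk | Exponent on $\mathcal W^r$ | Elliptic problem on $\mathbb S^2$ |
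|---|---|---|
| Unconstrained (Brown & Dai, 2005) | $r/d$ | $1$ |
| Optimal equivariant (Theorem 3.1) | $\min\{\frac{r-(d-1)/4}{d},\frac{r-d/2}{d-1}\}$ | $7/8$ |
| Harmonic truncation (classical) | $r/d-1/2$ | $1/2$ |

The improvement over truncation requires a nonlinear branch, even though the equation is linear. A linear equivariant approximation is a multiplier. If it retains only the degrees in $\Lambda$, of total dimension $m$, its squared error on $\mathcal W^r$ is at least a constant times $\sum_{\ell\notin\Lambda}(1+\ell)^{d-1-2r}\gtrsim m^{1-2r/d}$.

## 4 Discussion and Conclusions

The rank cost of equivariance depends on both the error norm and the group. In $L^2$, it is a constant factor for every compact group. For translations, it is logarithmic up to and including the uniform norm. For rotations in the uniform norm, it is polynomial on Sobolev classes and exponential in the worst case.

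The results also bear on the design of spherical models. Anonymous (2026) retain every harmonic below a cutoff. For uniform accuracy on Sobolev classes, this is polynomially suboptimal even among equivariant trunks, and adding a sparse set of high degrees attains the optimal exponent.

Our bounds concern rank. They do not control the size of the branch and trunk networks or the amount of training data, where symmetry may give substantial savings. The powers of the logarithms remain open, as does the sharp spherical law for $2<p<\infty$. The range $p<2$ involves a different phenomenon: there, even the Walsh characters admit unexpectedly low-dimensional approximations (Malykhin, 2022).

## A Requisite Theory

We write $dg$ for normalized Haar measure, $p'$ for the conjugate exponent, and $\|\mu\|$ for the total variation of a signed measure. The symbol $\lesssim$ hides constants depending only on $d$, unless stated otherwise.

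### A.1 Harmonic Decompositions

On a torus or sphere, $L^2(\Omega)=\bigoplus_\ell V_\ell$, where the $V_\ell$ are pairwise inequivalent real irreducible representations. On $\mathbb T^d$, the index is a frequency up to sign, and $V_\ell=\operatorname{span}\{\cos\ell\cdot x,\sin\ell\cdot x\}$. On $\mathbb S^d$, it is the harmonic degree. Write $h_\ell=\dim V_\ell$, so that $h_\ell\asymp(1+\ell)^{d-1}$ on the sphere. The finite-dimensional invariant subspaces are exactly
$$E_\Lambda=\bigoplus_{\ell\in\Lambda}V_\ell,\qquad\Lambda\text{ finite}.$$

Let $P_\ell$ be the projection onto $V_\ell$, and let $c_\ell(x,x')$ be the kernel of $P_\ell/h_\ell$. It is positive semidefinite, with $c_\ell(x,x)=1$. We use the same symbol for a kernel and its integral operator. Define the *energy*
$$e_\ell(\mu)=\langle c_\ell\mu,\mu\rangle=\|P_\ell\mu\|_2^2/h_\ell.$$
Cauchy–Schwarz and Schur orthogonality give, respectively,
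$$|c_\ell\mu(x)|^2\le e_\ell(\mu)\le\|\mu\|^2,\tag{A.1}$$
$$\int_G\langle gv,f\rangle^2\,dg=\sum_\ell\|P_\ell v\|_2^2\,e_\ell(f),\qquad v,f\in L^2.\tag{A.2}$$

### A.2 Classical Estimates

On $\mathbb S^d$, $d\ge2$, set
$$\alpha=\frac{d-1}2,\qquad\gamma=\frac{d-1}{d+1}.$$

**(F1) Smooth cutoffs** (Dai & Xu, 2013, Chapter 2). If $\psi$ is smooth, compactly supported, and constant near zero, the operators $\sum_\ell\psi(\ell/N)P_\ell$ are bounded on measures and on every $L^p(\mathbb S^d)$, uniformly in $N$ and $p$. In particular, there are uniformly bounded self-adjoint multipliers $U_L$ that fix $\Pi_L$ and have range in $\Pi_{2L}$. Products of de la Vallée Poussin operators provide such $U_L$ on the torus.

**(F2) Bernstein's inequality.** Every $f\in\Pi_L$ has Lipschitz constant $\lesssim L\|f\|_\infty$.

**(F3) Zonal kernels** (Szegő, 1975, §7.32; Olver et al., 2010, (18.10.1)). The spherical kernel $c_\ell$ depends only on the angle $\theta$ between its arguments, and $c_\ell(\pi-\theta)=(-1)^\ell c_\ell(\theta)$. For $0<\theta\le\pi/2$ and $\ell\ge1$,
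$$|c_\ell(\theta)|\lesssim(\ell\theta)^{-\alpha},\qquad c_\ell(\theta)=\int_0^\theta\cos\big((\ell+\alpha)\phi\big)\,d\omega_\theta(\phi),$$
where $\omega_\theta$ is a probability measure independent of $\ell$.

**(F4) Sogge's estimate** (Sogge, 1986). For $v\in V_\ell$ on $\mathbb S^d$,
$$\|v\|_{2/\gamma}^2\lesssim(1+\ell)^\gamma\|v\|_2^2.$$

**(F5) Widths of ellipsoids** (Pajor & Tomczak-Jaegermann, 1986, in dual form). Let $A$ be a linear map from Euclidean $\mathbb R^D$ to a Banach space, $\mathbb B$ the Euclidean unit ball, and $\xi$ a standard Gaussian vector. With an absolute constant $C$,
$$d_n(A\mathbb B)\le Cn^{-1/2}\,\mathbb E\|A\xi\|.$$

### A.3 A Basis for the Trunk Space

The next lemma is due to Lewis (1978) for $p<\infty$ and to Kiefer & Wolfowitz (1960) for $p=\infty$. We include its short proof.

**Lemma A.1.** *Let $2\le p\le\infty$, with $W=\mathbb R$ if $p=\infty$. Every $n$-dimensional $V\subset Y_p$ has a basis $v_1,\dots,v_n$, orthonormal in $L^2(\nu;W)$ for some positive measure $\nu$, such that*
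$$\|y\|_{L^2(\nu)}\le\|y\|_p\quad(y\in Y_p),\qquad\|S\|_p\le\sqrt n,\quad\text{where }S=\Big(\sum_i|v_i|^2\Big)^{1/2}.$$

*Proof.* For $p<\infty$, choose a basis of maximal absolute determinant, relative to a fixed basis, subject to $\|S\|_p=\sqrt n$. The Lagrange condition says that the matrix $\int S^{p-2}\langle v_i,v_j\rangle\,dx$ is scalar, and its trace is $n^{p/2}$. Take $d\nu=(S/\sqrt n)^{p-2}dx$ and apply Hölder's inequality.

For $p=\infty$, choose a probability measure $\nu$ maximizing the Gram determinant of a fixed basis, and then orthonormalize. The derivative of the Gram determinant along $(1-t)\nu+t\delta_x$ at $t=0$ is $S(x)^2-n$, which must be nonpositive. □

## B Abstract Construction and Proofs

### B.1 Rank and Width

*(Proof of Proposition 2.1).* The outputs of a DeepONet lie in the range of the linear map $b\mapsto C(b,\tau(\cdot))$. For an equivariant DeepONet this map is an intertwiner, so its range is invariant. This proves both lower bounds.

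Conversely, let $E$ be finite-dimensional and invariant, with $\operatorname{dist}(M,E)<\varepsilon$. A partition of unity gives a continuous $b:K\to E$ with $\sup_K\|\mathcal F-b\|_p<\varepsilon$. The average $u\mapsto\int g\,b(g^{-1}u)\,dg$ is equivariant and satisfies the same bound. By Theorem B.5 of Anonymous (2026), a continuous equivariant map $K\to E$ is a uniform limit of equivariant polynomials of finite-dimensional equivariant linear observations. Use such an approximation as the branch, with $V_B=E$ and point evaluation as the trunk. The unconstrained statement is the case of the trivial group. □

### B.2 Arbitrary Compact Groups

Both this section and the next start from the classical device of averaging a projection over a group (Rudin, 1962).

*(Proof of Theorem 2.2).* **Upper bound.** Let $\dim V\le n$ and $\operatorname{dist}(M,V)<\varepsilon$. Decreasing $n$ if necessary, assume $\dim V=n$. Take $v_i,\nu,S$ from Lemma A.1. Let $G$ act on $H=L^2(G;\mathbb R^n)$ by left translation, and define intertwiners $\mathbf B:Y_p\to H$ and $\mathbf A:H\to Y_p$ by
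$$(\mathbf By)_i(g)=\langle g^{-1}y,v_i\rangle_{L^2(\nu)},\qquad\mathbf A\varphi=\int_G\sum_i\varphi_i(g)\,gv_i\,dg.$$
Bessel's inequality gives $\|\mathbf B\|\le1$.

The function $\bar S(x)=(\int S(g^{-1}x)^2dg)^{1/2}$ is invariant. Minkowski's inequality in $L^{p/2}$ and Cauchy–Schwarz give
$$\|\bar S\|_p\le\sqrt n,\qquad|\mathbf A\varphi|\le\|\varphi\|_H\,\bar S.$$
As a map into the Hilbert space $L^2(\bar S^{p-2}dx;W)$, the operator $\mathbf A$ is equivariant and has squared Hilbert–Schmidt norm $\int\bar S^p\le n^{p/2}$. Let $Q$ be the spectral projection of the corresponding $\mathbf A^*\mathbf A$ onto eigenvalues greater than $\delta^p$. Then $Q$ commutes with $G$ and has rank at most $\delta^{-p}n^{p/2}$. For a unit vector $\varphi\in\ker Q$,
$$\|\mathbf A\varphi\|_p^p\le\int|\mathbf A\varphi|^2\bar S^{p-2}dx\le\delta^p.$$
Thus $\|\mathbf A(I-Q)\|_{H\to Y_p}\le\delta$, and the intertwiner $D=\mathbf A(I-Q)\mathbf B$ has norm at most $\delta$.

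Fix $y\in M$. By compactness of its orbit, we can write $g^{-1}y=v(g)+r(g)$, where $v:G\to V$ is a Borel simple function and $\|r(g)\|_p\le\varepsilon$. Expand $v(g)$ in the basis, apply $g$, and integrate. This gives
$$y=\mathbf A\mathbf By-\mathbf A\varphi+\int_G g\,r(g)\,dg,\qquad\varphi_i(g)=\langle r(g),v_i\rangle_{L^2(\nu)},$$
with $\|\varphi\|_H\le\varepsilon$. Hence $(I-D)y$ lies within $(1+\delta)\varepsilon$ of $\mathbf AQH$. It follows that $y$ lies within $\frac{1+\delta}{1-\delta}\varepsilon$ of the invariant space $(I-D)^{-1}\mathbf AQH$, whose dimension is at most $m$.

**Sharpness.** Let the symmetric group act on $N\ge3$ points. Up to scaling, $Y_p=\ell_p^N$. Let $M$ consist of the coordinate vectors. An invariant subspace of dimension at most $N-2$ contains only constant vectors, so $d_{N-2}^G(M)\ge1/2$. On the other hand, (F5) gives $d_n(M)\le C_pN^{1/p}n^{-1/2}$. Take $N=\lfloor(\sqrt n/(3C_pR))^p\rfloor$. □

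### B.3 From a Trunk to a Distribution on Frequencies

For the rest of the appendix, $\Omega$ is a torus or sphere and fields are scalar. A *polynomial* is an element of some $E_\Lambda$.

**Lemma B.1.** *Let $2\le p\le\infty$, and let $M\subset Y_p$ be compact and invariant with $d_n(M)<\varepsilon$. There are weights $\sigma_\ell\ge0$ with $\sum\sigma_\ell\le1$ and a set $\Lambda_0$ with $\dim E_{\Lambda_0}\le4n$ such that*
$$|\langle y,f\rangle|\le\varepsilon\big(\|f\|_{p'}+4\sqrt n\,\|f\|_\sigma\big),\qquad\|f\|_\sigma^2:=\sum_\ell\sigma_\ell e_\ell(f),$$
*for every $y\in M$ and every polynomial $f\perp E_{\Lambda_0}$.*

*Proof.* Choose $V$ of dimension $n$ with $\operatorname{dist}(M,V)<\varepsilon$, and apply Lemma A.1. Set
$$\sigma_\ell=\frac1n\sum_i\|P_\ell v_i\|_2^2,\qquad\Lambda_0=\{\ell:4n\sigma_\ell>h_\ell\}.$$
Then $\sum\sigma_\ell=\|S\|_2^2/n\le1$, and so $\dim E_{\Lambda_0}\le4n$.

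Let $P_Vy=\sum_i\langle y,v_i\rangle_{L^2(\nu)}v_i$ and $T=\int gP_Vg^{-1}dg$. For a polynomial $f$, put $a_f(g)=(\sum_i\langle gv_i,f\rangle^2)^{1/2}$. By Bessel's inequality and (A.2),
$$|\langle gP_Vz,f\rangle|\le\|z\|_{L^2(\nu)}\,a_f(g)\quad(z\in Y_p),\qquad\int a_f^2\,dg=n\|f\|_\sigma^2.\tag{B.1}$$
The action on $\Omega$ is transitive and $\nu(\Omega)\le1$, so $\int\|g^{-1}z\|_{L^2(\nu)}^2dg\le\|z\|_2^2$. Therefore
$$|\langle Tz,f\rangle|\le\sqrt n\,\|z\|_2\|f\|_\sigma\le\sqrt n\,\|z\|_p\|f\|_\sigma.\tag{B.2}$$

Since $T$ is equivariant, it commutes with each $P_\ell$. Let $T'$ be its blockwise adjoint on polynomials. From (B.2),
$$\|T'f\|_{p'}\le\sqrt n\,\|f\|_\sigma,\qquad\|T'|_{V_\ell}\|_{2\to2}\le\sqrt{n\sigma_\ell/h_\ell}\le\tfrac12\quad(\ell\notin\Lambda_0).\tag{B.3}$$

For $y\in M$ and $g\in G$, write $g^{-1}y=v+r$ with $v\in V$ and $\|r\|_p\le\varepsilon$. Then $y-gP_Vg^{-1}y=gr-gP_Vr$. Apply (B.1) and integrate over $g$ to obtain, for every polynomial $f_1$,
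$$|\langle y-Ty,f_1\rangle|\le\varepsilon\big(\|f_1\|_{p'}+\sqrt n\,\|f_1\|_\sigma\big).\tag{B.4}$$

Given $f\perp E_{\Lambda_0}$, define $f_1=(I-T')^{-1}f$ blockwise. By (B.3), we have $\|f_1\|_\sigma\le2\|f\|_\sigma$. Since $f_1=f+T'f_1$, we also have $\|f_1\|_{p'}\le\|f\|_{p'}+2\sqrt n\|f\|_\sigma$. Finally, $\langle y,f\rangle=\langle y-Ty,f_1\rangle$, and (B.4) proves the claim. □

### B.4 Sampling Frequencies

It remains to choose a few frequencies such that $\|f\|_\sigma$ is small whenever $f$ vanishes on them. The next lemma adapts Maurey's empirical method, as used for subsampled Fourier matrices by Rudelson & Vershynin (2008) and Haviv & Regev (2016). Here we sample the two arguments of a quadratic form independently. This lets the estimate benefit from a small kernel that need not be positive semidefinite.

Let $I$ be a finite index set and let $k_\ell$, $\ell\in I$, be symmetric kernels on $\Omega$ with $|k_\ell|\le\beta$. Call a continuous function $f$ *admissible* if there is a probability density $\rho$ such that
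$$|f|\le2\rho,\qquad\int\frac{f^2}\rho\,(k_\ell f)^2\,dx\le\beta\,\langle k_\ell f,f\rangle\quad(\ell\in I).\tag{B.5}$$
Quotients by $\rho$ are taken to be zero where $\rho=0$.

**Lemma B.2.** *Suppose that $L\ge2$, $|I|\le L^\kappa$, and each $k_\ell$ has Lipschitz constant at most $\beta L^\kappa$. For every probability distribution $\sigma$ on $I$ and integer $s\ge1$, there is $\Lambda\subset I$ with $|\Lambda|\le s$ such that*
$$\sum_{\ell\in I}\sigma_\ell\langle k_\ell f,f\rangle\le C(d,\kappa)\,\frac{\beta\log^3L}{s}$$
*for every admissible $f$ satisfying $\langle k_\ell f,f\rangle=0$ for all $\ell\in\Lambda$.*

*Proof.* Constants in this proof depend on $d$ and $\kappa$. Assume $s\le|I|$, since otherwise $\Lambda=I$ works. For admissible $f$, write $F_\ell=\langle k_\ell f,f\rangle\in[0,4\beta]$. Consider the $O(\log L)$ levels $u=2^j\beta/s\le4\beta$, $j\ge0$.

*Step 1: a small family of approximants.* We claim that for each level $u$ there is a family $\mathcal N_u\subset\mathbb R^I$ with
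$$\log|\mathcal N_u|\lesssim(\beta/u)\log^2L$$
such that every admissible $f$ has some $\widetilde F\in\mathcal N_u$ satisfying
$$|\widetilde F_\ell-F_\ell|\le F_\ell/8+u/4\qquad(\ell\in I).\tag{B.6}$$

Let $t=C_1\log L$ and $q=\lceil C_2\beta t/u\rceil$, so that $q\le L^{O(1)}$. Draw $x_1,\dots,x_q,x_1',\dots,x_q'$ independently from $\rho$. With $a=f/\rho\in[-2,2]$, put
$$\mu=\frac1q\sum_ia(x_i)\delta_{x_i},\qquad\mu'=\frac1q\sum_ia(x_i')\delta_{x_i'}.$$

The quantity $\langle k_\ell\mu,f\rangle$ is an average of independent variables $a(x_i)k_\ell f(x_i)$. Each has mean $F_\ell$, absolute value at most $4\beta$, and second moment at most $\beta F_\ell$ by (B.5). Bernstein's concentration inequality gives, outside an event of probability $2e^{-t}$,
$$|\langle k_\ell\mu,f\rangle-F_\ell|\lesssim\sqrt{\beta F_\ell t/q}+\beta t/q.\tag{B.7}$$
Hoeffding's inequality on a net of $L^{O(1)}$ points, together with the Lipschitz bound, gives
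$$\|k_\ell\mu-k_\ell f\|_\infty\lesssim\beta\sqrt{t/q}.\tag{B.8}$$
For large $C_1$, a union bound lets us fix $\mu$ so that (B.7) and (B.8) hold for all $\ell\in I$.

Next, $\langle k_\ell\mu,\mu'\rangle$ is an average of independent variables $a(x_i')k_\ell\mu(x_i')$. Each has mean $\langle k_\ell\mu,f\rangle$ and absolute value at most $4\beta$. By (B.5) and (B.8), its second moment is $\lesssim\beta F_\ell+\beta^2t/q$. A second application of Bernstein's inequality and the union bound gives $\mu'$ such that, for all $\ell$,
$$|\langle k_\ell\mu,\mu'\rangle-F_\ell|\le C\big(\sqrt{\beta F_\ell t/q}+\beta t/q\big).$$
Here $C$ is absolute. For a large absolute constant $C_2$, the right side is at most $(F_\ell+u)/8$.

Finally, round the $2q$ points and their coefficients to fixed nets of size $L^{O(1)}$. Since $u\ge\beta L^{-\kappa}$, the nets can be chosen so that each $\langle k_\ell\mu,\mu'\rangle$ changes by at most $u/8$. There are $\exp(O(q\log L))$ rounded configurations, and they do not depend on $f$. This proves the claim.

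*Step 2: hitting the large sets.* For $\widetilde F\in\mathcal N_u$, let $A(\widetilde F)=\{\ell:\widetilde F_\ell>u/4\}$. Form $\Lambda$ from $s$ independent samples of $\sigma$. It misses a set $A$ with probability at most $e^{-s\sigma(A)}$. By a union bound over all levels and approximants, we can fix $\Lambda$ so that
$$A(\widetilde F)\cap\Lambda=\varnothing\quad\Longrightarrow\quad\sigma(A(\widetilde F))\lesssim\frac{\beta\log^2L}{us}.$$

Suppose that $F$ vanishes on $\Lambda$, and choose $\widetilde F$ as in (B.6). Then $A(\widetilde F)$ misses $\Lambda$ and contains $\{\ell:F_\ell>u\}$. Summing over the levels,
$$\sum_\ell\sigma_\ell F_\ell\le\frac\beta s+\sum_u2u\,\sigma\{F>u\}\lesssim\frac{\beta\log^3L}s.\qquad\square$$

*(Proof of Theorem 2.3).* Let $\varepsilon>d_n(M)$, and take $\sigma,\Lambda_0$ from Lemma B.1. Let $I$ index the frequencies of $\Pi_{2L}$, and set $k_\ell=c_\ell$ and $\beta=1$. By (A.1), every continuous $f$ with $\|f\|_1=1$ is admissible with $\rho=|f|$. Apply Lemma B.2 with $s=\lceil n\log^3L\rceil$ and a probability distribution dominating $\sigma|_I$. After adjoining $\Lambda_0$, we obtain a set $\Lambda\supset\Lambda_0$ with $\dim E_\Lambda\lesssim n\log^3L$ and
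$$\sqrt n\,\|f\|_\sigma\lesssim\|f\|_1\qquad(f\in\Pi_{2L},\ f\perp E_\Lambda).\tag{B.9}$$

Let $y\in M$, and let $\mu\in Y_p^*$ have norm at most one and annihilate $E_\Lambda$. Then $f=U_L\mu$ belongs to $\Pi_{2L}$, is orthogonal to $E_\Lambda$, and satisfies $\|f\|_1\le\|f\|_{p'}\lesssim1$. By (F1), Lemma B.1, and (B.9),
$$|\langle y,\mu\rangle|\le\|y-U_Ly\|_p+|\langle y,f\rangle|\lesssim\operatorname{dist}(M,\Pi_L)+\varepsilon.\tag{B.10}$$
The Hahn–Banach theorem bounds $\operatorname{dist}(M,E_\Lambda)$ by the same quantity. □

### B.5 The Upper Bound on Spheres

On the sphere, we can make $\beta$ much smaller than one. We work with one dyadic block of degrees at a time.

**Lemma B.3.** *Let $d\ge2$ and $L\ge2$, and let $1\le N\le2L$ and $s\ge1$ be integers. For every probability distribution $\sigma$ on the degrees in $[N,2N)$, there is $\Lambda\subset[0,5N]$ with $|\Lambda|\lesssim s$ such that*
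$$\sum_\ell\sigma_\ell e_\ell(\mu)\lesssim\Big(\frac{\log^3L}s\Big)^{\frac{d+1}2}\|\mu\|^2$$
*for every signed measure $\mu$ annihilating $E_\Lambda$.*

*Proof.* If $s\ge N$, include the whole block in $\Lambda$. If $s$ is bounded by a constant $s_0(d)$, use (A.1). We may thus assume $s_0\le s<N$. Write $\eta=\log^3L/s$ and $I=[N/2,4N]\cap\mathbb Z$.

*Step 1: flattening the kernels.* Set $\Delta=2\lceil N/s\rceil$ and $J=\lceil\alpha\log_2s\rceil$. For large $s_0$, we have $J\Delta\le N/4$. Let $\Lambda_1$ consist of the integers in $[N/4,5N]$ congruent to $0$ or $1$ modulo $\Delta$. Then $|\Lambda_1|\lesssim s$.

For $\ell\in I$, choose $\ell_0\in\Lambda_1$ of the same parity with $\ell_0\le\ell<\ell_0+\Delta$. The nodes $\ell_j=\ell_0+j\Delta$, $-J<j\le J$, all belong to $\Lambda_1$. Let $\lambda_j$ be their Lagrange interpolation weights at $\ell$, and define
$$k_\ell=c_\ell-\sum_j\lambda_jc_{\ell_j}.$$
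With $b_j=\max\{j,1-j\}$, we have $|\ell-\ell_j|\le b_j\Delta$ and $\prod_jb_j=(J!)^2$. Hence
$$|\lambda_j|\le\frac{(J!)^2}{b_j\,(J-j)!\,(J+j-1)!}\le\frac J{b_j},\qquad\sum_j|\lambda_j|\le2J(1+\log J)\lesssim\log^{3/2}L.$$

If $\theta\le1/\Delta$, the integral in (F3) extends $\ell\mapsto c_\ell(\theta)$ to a smooth function whose derivative of order $2J$ is bounded by $\theta^{2J}$. The interpolation remainder formula gives
$$|k_\ell(\theta)|\le(\theta\Delta)^{2J}\frac{(J!)^2}{(2J)!}\le2^{-J}\le s^{-\alpha}.$$
If $1/\Delta\le\theta\le\pi/2$, the decay bound in (F3) shows that $c_\ell(\theta)$ and every $c_{\ell_j}(\theta)$ are $O(s^{-\alpha})$. Parity handles $\theta>\pi/2$. Since $3\alpha\ge3/2$, we conclude that
$$\|k_\ell\|_\infty\lesssim s^{-\alpha}\log^{3/2}L\lesssim\eta^\alpha.\tag{B.11}$$
Moreover, $k_\ell f=c_\ell f$ whenever $f\perp E_{\Lambda_1}$.

*Step 2: the variance condition.* Let $A\ge1$ be a constant to be chosen, and put $\zeta=A\eta^{\alpha+1}$. Suppose that
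$$f\in E_I,\qquad f\perp E_{\Lambda_1},\qquad\|f\|_1\le1,\qquad\|f\|_2^2\le\zeta N^d.\tag{B.12}$$
Choose a probability density $\rho\ge\frac12\big(|f|+f^2/(\zeta N^d)\big)$. Then $|f|\le2\rho$, and $w=f^2/\rho$ satisfies $\|w\|_1\le2$ and $\|w\|_\infty\le2\zeta N^d$. Consequently, $\|w\|_{1/(1-\gamma)}\le2(\zeta N^d)^\gamma$.

We have $c_\ell f\in V_\ell$ and $\|c_\ell f\|_2^2=e_\ell(f)/h_\ell$. Hölder's inequality and (F4) now give
$$\int w\,(k_\ell f)^2\le\|w\|_{1/(1-\gamma)}\|c_\ell f\|_{2/\gamma}^2\lesssim(\zeta N^d)^\gamma N^\gamma N^{1-d}e_\ell(f)=A^\gamma\eta^\alpha e_\ell(f).$$
The last equality uses $(d+1)\gamma=d-1$ and $(\alpha+1)\gamma=\alpha$. Together with (B.11), this shows that every $f$ in (B.12) is admissible for $\beta=CA^\gamma\eta^\alpha$.

*Step 3: removing the $L^2$ assumption.* By (F2), the hypotheses of Lemma B.2 hold with $\kappa$ depending only on $d$, and not on $A$. Apply that lemma to the average of $\sigma$ and the uniform distribution on $I$. Let $\Lambda$ be the union of the resulting set and $\Lambda_1$. Since $\|f\|_2^2=\sum h_\ell e_\ell(f)$, every $f\perp E_\Lambda$ satisfying (B.12) obeys
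$$\sum_\ell\sigma_\ell e_\ell(f)+N^{-d}\|f\|_2^2\le C'A^\gamma\eta^{\alpha+1}=C'A^{\gamma-1}\zeta.\tag{B.13}$$
Fix $A=A(d)$ so that $C'A^{\gamma-1}\le1/2$.

Now take any nonzero $f\in E_I$ orthogonal to $E_\Lambda$, and rescale it so that
$$\max\big\{\|f\|_1,\ (\zeta N^d)^{-1/2}\|f\|_2\big\}=1.$$
By (B.13), the second entry is less than one. Thus $\|f\|_1=1$, and homogeneity gives $\sum\sigma_\ell e_\ell(f)\le\zeta\|f\|_1^2$ for all such $f$.

Finally, let $\mu$ annihilate $E_\Lambda$. Choose a smooth $\psi$ supported in $[1/2,4]$ and equal to one on $[1,2]$, and set $f=\sum\psi(\ell/N)P_\ell\mu$. Then $\|f\|_1\lesssim\|\mu\|$ by (F1), and $e_\ell(f)=e_\ell(\mu)$ on the support of $\sigma$. Since $\alpha+1=(d+1)/2$, the lemma follows. □

*(Proof of Theorem 2.4, Part 1).* If the minimum is attained by $L^d$, use the subspace $\Pi_L$. Otherwise $n\lesssim L^{(d+1)/2}$, and so $n\lesssim L^{d-1}n^{2/(d+1)}$.

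Let $\varepsilon>d_n(M)$, and take $\sigma,\Lambda_0$ from Lemma B.1. Set $s=\lceil n^{2/(d+1)}\log^3L\rceil$. For each power of two $N\le2L$ whose block has positive $\sigma$-mass, apply Lemma B.3 to the normalized restriction of $\sigma$. Let $\Lambda$ be the union of the resulting sets, $\Lambda_0$, and $\{0\}$. Then
$$\dim E_\Lambda\lesssim n+s\sum_NN^{d-1}\lesssim L^{d-1}n^{2/(d+1)}\log^3L.$$
Summing the block estimates with their $\sigma$-masses gives (B.9). The duality argument (B.10) applies unchanged and completes the proof. □

### B.6 The Lower Bound on Spheres

*(Proof of Theorem 2.4, Part 2).* **The unconstrained width.** Apply (F5) to the ellipsoid $M_L$. The associated Gaussian field has pointwise variance $L^{-d}\dim\Pi_L\lesssim1$. By (F2), its uniform norm is at most twice its maximum absolute value on a net of $O(L^d)$ points. Its expected norm is therefore $O(\sqrt{\log L})$.

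**The invariant width.** We construct a polynomial version of Knapp's example from restriction theory. If $L$ is bounded and $c$ is small, then $m=0$ and the claim is immediate. Assume, then, that $L$ is large and $\dim E_\Lambda\le m\le cL^d$.

The set $\Lambda$ contains $O(m/L^{d-1})$ degrees in $[L/2,L]$. For small $c$, there are therefore integers $a$ and $k\ge1$ with
$$[a,\ a+(2d+2)k]\subset[L/2,L]\setminus\Lambda,\qquad k\gtrsim\frac L{1+m/L^{d-1}}.\tag{B.14}$$

Write points of $\mathbb S^d$ as $(z,w)\in\mathbb C\times\mathbb R^{d-1}$. Under surface measure, $w$ is uniform in the unit ball, and $\arg z$ is independent and uniform. Let $T_{2k+1}$ be the Chebyshev polynomial, and set
$$q(t)=\frac{T_{2k+1}(t)}{(2k+1)t}.$$
This is an even polynomial of degree $2k$. On $[-1,1]$, we have $|T_{2k+1}(t)|=|\sin((2k+1)\arcsin t)|$. Hence $|q(t)|\le\min\{1,1/(k|t|)\}$ there, and $|q(t)|\ge1/2$ for $|t|\le c_0/k$, with $c_0$ absolute. For $t\ge1$, we have $|q(t)|\le(2t)^{2k}\le e^{2kt^2}$.

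With $b=\sqrt{8dk/a}$, define
$$\Phi(z,w)=z^a(1+z+\dots+z^{k-1})^2\,q(|w|/b)^d,\qquad f=\operatorname{Re}\Phi.$$
The polynomial $\Phi$ has degree at most $a+(2d+2)k$. Its frequencies in $\arg z$ are all at least $a$, so it is orthogonal to $\Pi_{a-1}$. By (B.14), $f\in\Pi_L$ and $f\perp E_\Lambda$. Positivity of these frequencies also gives $\|f\|_2^2=\|\Phi\|_2^2/2$.

Put $v=(b/k)^{d-1}\asymp(kL)^{-\alpha}$. The angular mean of $|1+\dots+z^{k-1}|^2$ is at most $k$. For $t=|w|/b$, we have $|z|^a\le e^{-a|w|^2/2}=e^{-4dkt^2}$. Therefore
$$\|f\|_1\lesssim kb^{d-1}\Big(\int_0^1\min\{1,(kt)^{-d}\}\,t^{d-2}dt+\int_1^\infty e^{-2dkt^2}t^{d-2}dt\Big)\lesssim kv.$$

For a small $c_1=c_1(d)$, the region $|w|\le c_1b/k$ lies in $|w|\le1/2$. On it, $|q(|w|/b)|\ge1/2$ and $|z|^{a+2k}\gtrsim1$. The coefficients of $(1+\dots+z^{k-1})^2$ have squared sum $\gtrsim k^3$. Parseval's identity in $\arg z$ thus gives $\|f\|_2^2\gtrsim k^3v$.

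The field $y=L^{-d/2}f/\|f\|_2$ belongs to $M_L$. For every $e\in E_\Lambda$,
$$\|y-e\|_\infty^2\ge\frac{\langle y,f\rangle^2}{\|f\|_1^2}=L^{-d}\frac{\|f\|_2^2}{\|f\|_1^2}\gtrsim L^{-d}k(kL)^\alpha=\Big(\frac kL\Big)^{\frac{d+1}2}.$$
Substituting (B.14) proves the claim. □

### B.7 Sobolev Rates

*(Proof of Theorem 3.1).* Constants may now depend on $r$. By monotonicity of the widths, it suffices to treat large $m$.

**Lower bound.** The ball $\mathcal W^r$ contains $cL^{d/2-r}M_L$. By Theorem 2.4(2),
$$d_m^G(\mathcal W^r)\gtrsim L^{d/2-r}\big(1+m/L^{d-1}\big)^{-(d+1)/4}\qquad(m\le cL^d).$$
The choices $L=\lceil Cm^{1/d}\rceil$ and $L=\lceil Cm^{1/(d-1)}\rceil$ give the two exponents in the definition of $a$.

**Upper bound.** By Hahn–Banach and Hilbert space duality,
$$\operatorname{dist}(\mathcal W^r,E_\Lambda)^2=\sup_{\substack{\|\mu\|\le1\\ \mu\perp E_\Lambda}}\ \sum_\ell(1+\ell)^{-2r}h_\ell\,e_\ell(\mu).$$
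A dyadic block $[N,2N)$ contributes $O(N^{d-2r})$ times its average energy. Include in $\Lambda$ the degree zero and every block with $N<m^{1/d}$. For $m^{1/d}\le N\le m^{1/(d-1)}$, include the set given by Lemma B.3 for uniform $\sigma$, $L=m$, and $s=\lceil m/N^{d-1}\rceil$. Then $\dim E_\Lambda\lesssim m\log m$. Using (A.1) on the remaining blocks,
$$\operatorname{dist}(\mathcal W^r,E_\Lambda)^2\lesssim(\log m)^C\!\!\sum_{m^{1/d}\le N\le m^{1/(d-1)}}\!\!N^{d-2r}\Big(\frac{N^{d-1}}m\Big)^{\frac{d+1}2}+\sum_{N>m^{1/(d-1)}}N^{d-2r}.$$

The summand in the first sum is a power of $N$, so it is bounded by the larger of its endpoint values. These are
$$m^{-2(r-(d-1)/4)/d}\qquad\text{and}\qquad m^{-2(r-d/2)/(d-1)}.$$
The second sum is geometric and is bounded by a constant times the latter value. Hence $\operatorname{dist}(\mathcal W^r,E_\Lambda)\lesssim m^{-a}(\log m)^C$. Replacing $m$ by $\lfloor cm/\log m\rfloor$ brings the dimension below $m$ and changes only the power of the logarithm. □
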